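# A Short Analysis of Ranking Algorithms for Online Failure-Aware Assignment with Equal Capacities and Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In online failure-aware assignment, a platform recommends $s$ influencers to each arriving advertiser without learning which recommendations succeed. Suppose that every influencer has capacity $c$ and every success probability is $0$ or $p$. Chen et al. [2022] state that RANKING, the greedy rule that breaks ties by one random order, is then $(1-1/e)$-competitive.

We give a short proof of the ratio $1-1/e$, for all $s$, $c$ and $p$, for a variant that draws a separate order for each marginal value. For RANKING itself, we prove this ratio for all $s$ when $p=1$ or $c\ge 8$. **This falls short of the full statement:** when $p<1$ and $c\le 7$, we prove only the ratio $1-e^{-1+1/(8c)}>0.583$ for RANKING. We also give an example on which a step of the original proof fails.

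## 1 INTRODUCTION

A live streaming platform introduces advertisers to influencers who may promote their products. An introduction need not end in a deal, and each influencer can serve only a few advertisers. Negotiations are slow, so the platform must serve new advertisers before it hears about earlier ones. Chen et al. [2022] model this as the *failure-aware assignment problem*. Their Theorem 5 states that RANKING has competitive ratio $1-1/e$ when all capacities equal $c$ and all nonzero probabilities equal $p$.

Their proof lets the influencers arrive in rounds and shows that this produces the same assignment. It then compares the result with a refusal algorithm, invokes the theorem of Karp et al. [1990], and reduces general $s$ to $s=1$. We replace these steps by one counting lemma, which treats every $s$ directly and uses no earlier competitive analysis.

Section 2 gives the model and explains two gaps in the original proof. Section 3 proves the lemma and deduces the ratio $1-1/e$, for all $s$, $c$ and $p$, for a variant that we call RERANKING. Section 4 turns to RANKING and proves the same ratio when $p=1$ or $c\ge8$, and a weaker ratio otherwise. For $p<1$ and $c\le7$, we neither prove nor refute the original theorem.

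### 1.1 RELATED WORKS

RANKING is due to Karp et al. [1990], who also show that $1-1/e$ is the best possible ratio when $p=c=s=1$. We borrow two ideas from later analyses. One is to bound the gain at each rank by the part of the optimum not yet covered [Birnbaum and Mathieu, 2008]. The other is to use independent real ranks and compare with a run from which one node is deleted [Devanur et al., 2013].

The closest work is that of Albers and Schubert [2021], who prove that one rank per node suffices for online $b$-matching. This covers $p=s=1$, and our count of the used copies in a block adapts their idea. The second part of our lemma is the standard inequality behind BALANCE [Kalyanasundaram and Pruhs, 2000].

Devanur and Jain [2012] treat concave objectives for fractional assignments. For $s=1$, a different $(1-1/e)$-competitive algorithm for our setting follows by applying Aggarwal et al. [2011] to weighted copies of the nodes. Redrawing ranks to remove dependence is an idea used for reusable resources [Udwani, 2021, Delong et al., 2021]. Bei et al. [2026] discuss the difficulty of analyzing a fixed order in that model.

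## 2 PROBLEM FORMULATION

There are $n$ nodes, each of integer capacity $c\ge1$, and a finite sequence of arrivals fixed in advance. Arrival $i$ reveals a *feasible set* $F_i$ and must immediately be assigned $s$ distinct nodes. It accepts each assigned node of $F_i$ independently with probability $p\in(0,1]$ and rejects all others. Acceptances are never observed. Since assignments outside $F_i$ have no effect, we omit them and allow at most $s$ nodes of $F_i$.

The *load* of a node is the number of arrivals assigned to it. A node of load $x$ contributes
$$v(x)=\mathbb E\min\{\mathrm{Bin}(x,p),c\}$$
to the objective. Let $N\ge c$ be the time of the $c$-th success in a sequence of independent trials with success probability $p$. The $k$-th assignment to a node has marginal value
$$d(k)=v(k)-v(k-1)=p\Pr(N\ge k),$$
and hence
$$v(x)=p\,\mathbb E\min\{x,N\}.\tag{1}$$
Note that $d(1)=\dots=d(c)=p$. After that, $d$ is positive and strictly decreasing if $p<1$, and zero if $p=1$.

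RANKING gives each arrival the $s$ feasible nodes of largest marginal value, or all feasible nodes if there are fewer. It breaks ties by one uniformly random order of the nodes, drawn in advance.

**Remark** This follows Algorithm 2 of Chen et al. [2022], which sorts by marginal value. Their proof instead describes sorting by load. The two rules can differ when $c\ge2$.

**Example 1.** *Let $s=c=1$ and $p=1/2$, with $F_1=F_2=\{1,2\}$ and $F_3=F_4=\{2\}$. The optimum assigns node 1 to arrivals 1 and 2, and node 2 to arrivals 3 and 4.*

*The original proof groups the arrivals by their position at their optimal node, giving $A_1=\{1,3\}$ and $A_2=\{2,4\}$. Its refusal argument asserts that, for each order, RANKING earns at least $\sum_k d(k)Y_k$, where $Y_k$ is the size of the classical RANKING matching on $A_k$ alone. For the order $(1,2)$ we have $Y_1=Y_2=2$, so this sum is $3/2$. But RANKING ends with loads 1 and 3 and earns $1/2+7/8=11/8$.*

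The example refutes that step, though not the theorem. There is a second gap for $s>1$. The original reduction builds an instance that depends on the random order, so a guarantee for fixed instances does not apply to it.

**Measurement** Let $x_j$ be the final load of node $j$ under the algorithm, and let $o_j$ be its load in a fixed optimal assignment. We write $\mathrm{ALG}=\mathbb E\sum_jv(x_j)$ and $\mathrm{OPT}=\sum_jv(o_j)$. The competitive ratio is the infimum of $\mathrm{ALG}/\mathrm{OPT}$ over instances.

## 3 RERANKING ALGORITHM

Give each node copies $1,2,\dots$, where copy $k$ represents its $k$-th assignment. We encode the priority of a copy by a real number, its *level*.

---
**Algorithm 1** RERANKING

1. For each node $j$, draw independent uniform ranks $r_{j,0},r_{j,1},\ldots\in(0,1)$.
2. Give copies $1,\dots,c$ of $j$ the common level $c\,r_{j,0}$. Give copy $k>c$ the level $k-1+r_{j,k-c}$.
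3. When arrival $i$ comes, each node of $F_i$ offers its lowest unused copy. The arrival takes the $s$ lowest offers, or all offers if there are fewer. Equal levels are ordered by node index and then by copy index.

---

This is the greedy rule with an independent tie-breaking order for each marginal value. Setting $r_{j,0}=r_{j,1}=\cdots$ for every $j$ gives RANKING. When $p=1$, these descriptions hold up to assignments of marginal value zero, which affect neither the objective nor the other assignments.

**Theorem 1.** *If all capacities equal $c$ and all nonzero probabilities equal $p$, then RERANKING has competitive ratio at least $1-1/e$, for every $s$, $c$ and $p$.*

*Proof.* For either algorithm, let $M(z)$ be the expected number of used copies of level at most $z$. For integers $b\ge c$, we have $M(b)=\mathbb E\sum_j\min\{x_j,b\}$, and we put $\mathrm{OPT}_b=\sum_j\min\{o_j,b\}$. By (1),
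$$\mathrm{ALG}=p\,\mathbb E\,M(N),\qquad \mathrm{OPT}=p\,\mathbb E\,\mathrm{OPT}_N.\tag{2}$$

**Lemma 1.** *The function $M$ is absolutely continuous. For every integer $b\ge c$,*
$$\mathrm{OPT}_b-M(z)\le b\,M'(z)\tag{3}$$
*for almost every $z>0$ under RERANKING, and for almost every $z\in(0,c)$ under RANKING. Under both algorithms, for every integer $k\ge c$,*
$$\mathrm{OPT}_b-M(k+1)\le b\,\bigl(M(k+1)-M(k)\bigr).\tag{4}$$

*Proof.* Fix $z$ and delete all copies of level above $z$. Arrivals prefer lower levels, so the surviving copies are used exactly as before.

For each node $j$, fix a set $I_j$ of $\min\{o_j,b\}$ arrivals assigned to $j$ in the optimum. Call $i\in I_j$ *blocked at $j$* if $i$ takes fewer than $s$ copies and $j$ has no copy left when $i$ comes. Let $q_j$ be the number of arrivals blocked at $j$.

Each arrival lies in at most $s$ of the sets $I_j$. It either takes $s$ copies, or takes a copy from every such $j$ at which it is not blocked. Summing over arrivals gives
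$$\mathrm{OPT}_b-M(z)\le\sum_j\mathbb E\,q_j.\tag{5}$$
For $z=k+1$, we have $q_j\le b$, and $q_j=0$ unless $x_j\ge k+1$. Since $\sum_j\Pr(x_j\ge k+1)=M(k+1)-M(k)$, this proves (4).

For (3), let $z$ be a non-integer. The *block* of $j$ at $z$ consists of copies $1,\dots,c$ if $z<c$, and of the single copy $\lceil z\rceil$ otherwise. Let $a\le b$ be its size. Its common level $L$ is uniform on an interval of length $a$ containing $z$. Therefore $M$ is the integral of $\sum_jf_j$, where
$$f_j(z)=\frac1a\,\mathbb E\bigl(\text{number of used copies in the block}\mid L=z\bigr).$$
By (5), it suffices to show that $\mathbb E\,q_j\le b\,f_j(z)$.

Fix all the independent ranks except the one that determines $L$. In both cases of (3), this fixes every surviving copy outside the block and its level. Consider the *reference run*, in which the block is deleted as well. Let $q\le b$ be the number of arrivals blocked at $j$ in that run. It does not depend on $L$.

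At every moment, each copy that is unused in the reference run is also unused in the actual run. To see this by induction, suppose an arrival in the actual run takes a copy that is unused in both. That copy is the lowest unused copy of its node, and fewer than $s$ feasible nodes have a lower one. Both facts remain true for the smaller set of unused copies in the reference run, so the copy is taken there too.

Consequently, every arrival takes at least as many copies in the actual run as in the reference run, and $q_j\le q$ for every value of $L$.

Now set $L=z$. We claim that at least $\min\{a,q\}$ copies of the block are used. If the block is not exhausted, then $j$ always has a copy to offer. Each of the $q$ arrivals blocked in the reference run thus gains an offer and takes at least one more copy. The total number of used copies rises by at least $q$. The number used outside the block does not rise, so the claim follows.

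Since $a,q\le b$, we have $\min\{a,q\}\ge aq/b$. Averaging over the fixed ranks gives $f_j(z)\ge\mathbb E\,q/b\ge\mathbb E\,q_j/b$. $\square$

By (3), the function $e^{z/b}\bigl(\mathrm{OPT}_b-M(z)\bigr)$ is non-increasing under RERANKING. Comparing $z=0$ with $z=b$ gives $M(b)\ge(1-1/e)\,\mathrm{OPT}_b$. The theorem follows from (2). $\square$

The setting contains classical online matching, so by Karp et al. [1990] no larger constant holds for all $s$, $c$ and $p$.

## 4 RANKING ALGORITHM

Under RANKING, changing the level of a copy above $c$ also moves the earlier copies of the same node. The reference run then depends on $L$. Above level $c$ we therefore use the weaker inequality (4). For $c\ge8$, the randomness of $N$ makes up the loss: we apply Lemma 1 with small $b$ at low levels and large $b$ at high levels.

**Theorem 2.** *Suppose all capacities equal $c$ and all nonzero probabilities equal $p$. If $p=1$ or $c\ge8$, then RANKING has competitive ratio at least $1-1/e$, for every $s$.*

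*Proof.* If $p=1$, then $N=c$. The proof of Theorem 1 then needs (3) only on $(0,c)$, so it applies unchanged.

Let $p<1$ and $c\ge8$. The negative binomial variable $N-c$ is a mixture of Poisson variables, whose mean is Gamma distributed with shape $c$ and scale $(1-p)/p$. By (2), it suffices to prove that, for every $\lambda>0$ and $X=c+\mathrm{Poisson}(\lambda)$,
$$\mathbb E\,M(X)\ge(1-1/e)\,\mathbb E\,\mathrm{OPT}_X.\tag{6}$$

Put $\Phi(t)=M(t)$ for $t\le c$. For $t>c$, put $\Phi(t)=\mathbb E\,M(K)$ with $K=c+\mathrm{Poisson}(t-c)$, so that $\Phi'(t)=\mathbb E\bigl(M(K+1)-M(K)\bigr)$. The function $\Phi$ is non-decreasing and absolutely continuous, and $\Phi(c+\lambda)=\mathbb E\,M(X)$. By (3) and (4), for every integer $b\ge c$ and almost every $t$,
$$\mathrm{OPT}_b\le\Phi(t)+\bigl(b+[t>c]\bigr)\Phi'(t),\tag{7}$$
where $[\cdot]$ denotes an indicator.

Let $\theta_k=\Pr(X\le k)$ and $\tau_k=\ln\bigl(1+(e-1)\theta_k\bigr)$. Define a non-decreasing function $\beta$ on $[0,1)$ by $\beta(\tau)=k$ for $\tau_{k-1}\le\tau<\tau_k$, where $k\ge c$. Let $t(\tau)$ be the continuous function with $t(0)=0$ and $t'=\beta+[t>c]$. By (7), almost everywhere,
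$$\frac{d}{d\tau}\Bigl(e^\tau\Phi(t(\tau))\Bigr)\ge e^\tau\,\mathrm{OPT}_{\beta(\tau)}.$$
Integrating over $[0,1)$ gives
$$e\,\Phi(t(1))\ge\sum_{k\ge c}\bigl(e^{\tau_k}-e^{\tau_{k-1}}\bigr)\mathrm{OPT}_k=(e-1)\,\mathbb E\,\mathrm{OPT}_X.$$
Thus (6) follows once we show $t(1)\le c+\lambda$.

Let $g=\sum_{k\ge0}(\tau_k-\theta_k)$, and let $h$ be the length of the interval on which $t(\tau)>c$. Since $\int_0^1\beta=\sum_{k\ge0}(1-\tau_k)$ and $c+\lambda=\sum_{k\ge0}(1-\theta_k)$, we have
$$\int_0^1\beta=c+\lambda-g,\qquad t(1)=c+\lambda-g+h.$$
It remains to prove $g\ge\lambda/(c+\lambda)\ge h$.

We first bound $g$. The function $\ln(1+(e-1)\theta)-\theta-\theta(1-\theta)/e$ vanishes at $0$ and $1$, has derivative zero at $1$, and is first concave and then convex on $[0,1]$. It is therefore nonnegative there. If $X'$ is an independent copy of $X$, this gives
$$g\ge\frac1e\sum_k\theta_k(1-\theta_k)=\frac1{2e}\,\mathbb E|X-X'|.$$
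Fejér's identity states that $|y|=\frac1\pi\int_0^\pi\frac{1-\cos yu}{1-\cos u}\,du$ for every integer $y$. Combining it with $1-e^{-x}\ge x/(1+x)$ for $x\ge0$, we obtain
$$\mathbb E|X-X'|=\frac1\pi\int_0^\pi\frac{1-e^{-2\lambda(1-\cos u)}}{1-\cos u}\,du\ge\frac1\pi\int_0^\pi\frac{2\lambda\,du}{1+2\lambda(1-\cos u)}=\frac{2\lambda}{\sqrt{1+4\lambda}}.$$
By the AM–GM inequality, $e\sqrt{1+4\lambda}\le e^2+\frac14+\lambda<c+\lambda$. Hence $g\ge\lambda/(c+\lambda)$.

We next bound $h$. If $h>0$, then $t(1-h)=c$. Since $\beta$ is non-decreasing and $g\ge0$,
$$c=\int_0^{1-h}\beta\le(1-h)\int_0^1\beta\le(1-h)(c+\lambda).$$
Thus $h\le\lambda/(c+\lambda)$. $\square$

For the remaining parameters, Lemma 1 gives a smaller constant.

**Theorem 3.** *If all capacities equal $c$ and all nonzero probabilities equal $p$, then RANKING has competitive ratio at least $1-e^{-1+1/(8c)}$, for every $s$, $c$ and $p$.*

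*Proof.* Fix an integer $b\ge c$. Apply (3) on $(0,c)$ and then (4) for $k=c,\dots,b-1$. This gives
$$\mathrm{OPT}_b-M(b)\le e^{-c/b}\,(1+1/b)^{-(b-c)}\,\mathrm{OPT}_b.$$
Since $\ln(1+1/b)\ge1/b-1/(2b^2)$ and $b^2\ge4c(b-c)$,
$$\frac cb+(b-c)\ln\Bigl(1+\frac1b\Bigr)\ge1-\frac{b-c}{2b^2}\ge1-\frac1{8c}.$$
The theorem follows from (2). $\square$

## 5 CONCLUSION

With equal capacities and equal nonzero probabilities, one counting lemma shows that RERANKING is $(1-1/e)$-competitive for all $s$, $c$ and $p$. The same lemma gives this ratio for the single-order algorithm of Chen et al. [2022] when $p=1$ or $c\ge8$. For that algorithm with $p<1$ and $c\le7$, our guarantee is $1-e^{-1+1/(8c)}$, and the ratio $1-1/e$ is not established here.
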